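# A Short Convergence Proof for a Family of Conjugate Gradient Methods with Armijo Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Liu proved global convergence of a family of conjugate gradient methods that joins the Polak-Ribière-Polyak and Liu-Storey formulas and uses an Armijo-type line search. They assume a lower bound on the objective, a Lipschitz continuous gradient, and one inequality between the parameters. This note proves their theorem, under the same assumptions, by one short induction. The first trial stepsize turns out always to be accepted, so no analysis of backtracking is needed. The parameter inequality cannot be weakened: whenever it fails, the method cycles on some strictly convex quadratic.

**Mathematics Subject Classification:** 90C30, 65K05

**Keywords:** Unconstrained optimization, conjugate gradient method, Armijo line search, global convergence

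## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$, and consider the problem

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$

Write $f_k=f(x_k)$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method for (1) iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

The family of Shi and Guo [2], called the SG family, fixes $u\in[0,1]$ and takes

$$\beta_{k+1}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{D_k},\qquad D_k=(1-u)\|g_k\|^2-u\,g_k^Td_k. \tag{3}$$

Its endpoints $u=0$ and $u=1$ are the Polak-Ribière-Polyak (PRP) and Liu-Storey methods.

Sun and Liu [1] equipped this family with a line search that they adapted from work of Zhou, and proved that $\|g_k\|\to0$. Their argument begins with two lemmas on the directions. It then bounds the backtracked stepsizes from below, using a subsequence, the mean value theorem and a contradiction, and ends by estimating the decrease of $f$. I know of no other proof of their theorem.

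This note shows that their final estimate already forces the first trial stepsize to be accepted. The whole backtracking argument can therefore be omitted, and one inequality, carried by induction, replaces the two lemmas.

The individual tools are familiar. The estimates of $\beta_{k+1}$ and of the quadratic model of $f$ are essentially those of [1]. The induction hypothesis is Polyak's relative error condition for gradient methods [3, Section 4.2.3]; see [4] for nonconvex results. The idea of controlling PRP directions by a Lipschitz bound on $g_{k+1}-g_k$ appears in Grippo and Lucidi [5]. Closest in spirit are the analyses of PRP without line search by Sun and Zhang [6] and Dai [7], which concern other stepsize rules. The contribution here is the observation that the method of [1] never backtracks, the proof that results, and the sharpness example in Section 4. No result from these references is used in the proofs.

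The hypotheses are those of [1].

**H1:** $f$ is continuously differentiable and is bounded below on $L_0=\{x: f(x)\le f(x_0)\}$.

**H2:** There are an open convex set $B\supseteq L_0$ and a constant $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in B$.

## 2 Modified SG Method

The method of [1] is as follows.

**Step 1** Fix $\mu,\rho\in(0,1)$, $c\in(0,1/2)$, $u\in[0,1]$ and $x_0\in\mathbb R^n$. Put $k=0$.

**Step 2** Stop if $g_k=0$. Otherwise form $d_k$ from (2) and (3).

**Step 3** Put

$$s_k=\frac{(1-c)D_k}{L\|d_k\|^2},\qquad q_k(\alpha)=\alpha g_k^Td_k+\tfrac12L\alpha^2\|d_k\|^2.$$

Let $\alpha_k$ be the first number $\alpha$ in the list $s_k,\rho s_k,\rho^2s_k,\dots$ for which

$$f(x_k+\alpha d_k)-f_k\le\mu\,q_k(\alpha). \tag{4}$$

**Step 4** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

**Remark 1.** The displays defining $s_k$, $d_k$ and the acceptance test are garbled in the copy of [1] that I used. They are given here in the form in which they enter the proofs of [1].

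Define

$$\eta=1-\frac{1-c}{2}\left(\frac{1-u}{c}+u\right).$$

The inequality $\eta>0$ is a standing assumption of [1], stated just before Remark 3 there. It holds for every $u\in[0,1]$ when $c>1/3$.

The only preliminary fact needed is the standard descent inequality. We include its proof because H2 is assumed only on $B$.

**Lemma 1.** *Assume H1 and H2. Let $x\in L_0$, $d\in\mathbb R^n$, $s>0$ and $q(t)=t\,g(x)^Td+\frac12Lt^2\|d\|^2$. If $q(s)\le0$, then*

$$f(x+sd)-f(x)\le q(s).$$

**Proof.** Since $q$ is convex and $q(0)=0$, we have $q\le0$ on $[0,s]$. If $t\in[0,s]$ and $x+td\in B$, then H2 gives

$$f(x+td)-f(x)=\int_0^t g(x+\tau d)^Td\,d\tau\le q(t)\le0,$$

so $x+td\in L_0$. Thus the segment $[x,x+sd]$ meets the open set $B$ and the closed set $L_0$ in the same nonempty set. By connectedness this set is the whole segment, and we may take $t=s$. ∎

## 3 Global Convergence

**Theorem 1.** *Assume H1, H2 and $\eta>0$, and suppose that the modified SG method does not stop at Step 2. Then every step is well defined, $\alpha_k=s_k$ for all $k$, and*

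$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof.** We show by induction that

$$x_k\in L_0,\qquad \|d_k+g_k\|\le(1-c)\|g_k\|. \tag{5}$$

This is clear for $k=0$. Suppose it holds for $k$, and put $p_k=-g_k^Td_k$. The Cauchy-Schwarz and triangle inequalities give $p_k\ge c\|g_k\|^2>0$ and $0<\|d_k\|\le2\|g_k\|$. Since $D_k=(1-u)\|g_k\|^2+up_k$, it follows that

$$c\|g_k\|^2\le D_k\le\left(\frac{1-u}{c}+u\right)p_k,\qquad s_k\ge\frac{c(1-c)}{4L}.$$

Hence, with $\gamma=\eta c^2(1-c)/(4L)>0$,

$$q_k(s_k)=s_k\left(-p_k+\frac{1-c}{2}D_k\right)\le-\eta s_kp_k\le-\gamma\|g_k\|^2<0.$$

Lemma 1 and $\mu<1$ now give

$$f(x_k+s_kd_k)-f_k\le q_k(s_k)\le\mu\,q_k(s_k).$$

This is the test (4). So $\alpha_k=s_k$ and

$$f_{k+1}\le f_k-\gamma\|g_k\|^2. \tag{6}$$

In particular $x_{k+1}\in L_0$, and H2 yields

$$\|d_{k+1}+g_{k+1}\|=|\beta_{k+1}|\,\|d_k\|\le\frac{Ls_k\|d_k\|^2}{D_k}\,\|g_{k+1}\|=(1-c)\|g_{k+1}\|.$$

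This completes the induction. Summing (6) and using H1, we obtain $\sum_k\|g_k\|^2<\infty$, so $\|g_k\|\to0$. ∎

**Remark 2.** Under the assumptions of Theorem 1, the iterates do not depend on $\mu$ or $\rho$, and they can be computed without evaluating $f$. Summing (6) also gives, for every $N\ge1$,

$$\min_{0\le k<N}\|g_k\|^2\le\frac{f_0-\inf_{L_0}f}{\gamma N}.$$

## 4 Sharpness of the Parameter Condition

This section is not needed for Theorem 1. It shows that the assumption $\eta>0$ is exactly the right one.

**Theorem 2.** *Let $L>0$, and let the parameters in Step 1 satisfy $\eta\le0$. Then there are a strictly convex quadratic on $\mathbb R^2$, whose gradient has least Lipschitz constant $L$, and a point $x_0$ for which the modified SG method gives $\|g_k\|=\|g_1\|>0$ for all $k\ge1$.*

**Proof.** The continuous function

$$\psi(t)=(1-t)\left(\frac{1-u}{t}+u\right),\qquad c\le t\le1,$$

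satisfies $\psi(c)=2(1-\eta)\ge2$ and $\psi(1)=0$. Choose $\theta\in[c,1)$ with $\psi(\theta)=2$, and put

$$\lambda=\frac{1-\theta}{1-c}L\in(0,L],\qquad f(y,z)=\tfrac12(\lambda y^2+Lz^2),\qquad x_0=(1,0).$$

All iterates and directions lie on the first axis, where $g(x)=\lambda x$. Whenever $\alpha_k=s_k$, collinearity gives

$$\beta_{k+1}d_k=\frac{\lambda s_k\|d_k\|^2}{D_k}\,g_{k+1}=(1-\theta)g_{k+1},\qquad\text{so}\qquad d_{k+1}=-\theta g_{k+1}. \tag{7}$$

At the first step, $s_0=(1-c)/L$ and $q_0(s_0)=-\frac{1+c}{2}s_0\|g_0\|^2<0$. By Lemma 1 the stepsize $s_0$ is accepted. Thus $x_1=\theta x_0\ne0$ and $d_1=-\theta g_1$.

Now suppose that $x_k\neq0$ and $d_k=-\theta g_k$. Then $D_k=(1-u+u\theta)\|g_k\|^2$, and so

$$s_kd_k=-\psi(\theta)x_k=-2x_k,\qquad q_k(s_k)=2(L-\lambda)\|x_k\|^2\ge0.$$

Since $f(-x_k)=f(x_k)$, the test (4) accepts $s_k$. Hence $x_{k+1}=-x_k$, and (7) gives $d_{k+1}=-\theta g_{k+1}$. By induction, $\|g_k\|=\lambda\theta>0$ for all $k\ge1$. ∎

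For example, with $u=0$, $c=1/3$, $L=1$ and $f(x)=x^2/2$ on $\mathbb R$, the iterates starting from $1$ are $1,\frac13,-\frac13,\frac13,\dots$.

**Remark 3.** The experiments in [1] take $c=0.1$, for which $\eta>0$ means $u>70/81$. Of the values of $u$ tabulated there, only $u=1$ meets this condition. For the others, Theorem 2 rules out a general convergence guarantee under H1 and H2. This does not conflict with the reported runs, which use particular test functions and an estimated $L$.
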